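# The Deterministic Complexity of the Fixed Point Problem for \(\varrho\)-Strictly Pseudononspreading Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let \(T\) be a \(\varrho\)-strictly pseudononspreading self-mapping of an infinite-dimensional real Hilbert space, with a fixed point within distance \(R\) of the starting point. We study the smallest residual \(\|x-Tx\|\) that a deterministic method can guarantee at one of \(N\) evaluation points. For all \(\varrho\in[0,1)\) and \(N\ge1\), it lies between \(R\Phi_N\) and \(12R\Phi_N\), where
\[
\Phi_N=\frac{2}{1-\varrho}\sqrt{\frac{2-\varrho}{N\,(1+(1-\varrho)N)}} .
\]
It equals \((1+o(1))R\Phi_N\) when \((1-\varrho)N\) tends to infinity or to zero. For fixed \(\varrho\), the optimal residual is therefore asymptotic to \(2\sqrt{2-\varrho}\,(1-\varrho)^{-3/2}R/N\), and a two-stage anchored iteration attains it. As applications, we find the sharp asymptotic constant for \(\lambda\)-hybrid mappings and the optimal deterministic order of a normalized residual for the split common fixed point problem.

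## 1. Introduction

In this paper \(H,H_1,H_2\) are real Hilbert spaces, \(C\subseteq H\) is nonempty, closed and convex, and \(\operatorname{Fix}(T)\) is the fixed point set of a mapping \(T\). For a bounded linear operator \(A:H_1\to H_2\) and mappings \(U:H_1\to H_1\), \(V:H_2\to H_2\), the split common fixed point problem of Censor and Segal [1] asks for a point of
\[
\Gamma=\{x\in\operatorname{Fix}(U):Ax\in\operatorname{Fix}(V)\}. \tag{1}
\]

In 2010, Moudafi [2] treated (1) for demicontractive mappings. In 2013, Cao [3] proposed a viscosity method for strictly pseudononspreading mappings. These are defined by the case \(\beta=1\) of the inequality
\[
\|Tx-Ty\|^2\le\|x-y\|^2+\varrho\|(x-Tx)-(y-Ty)\|^2+2\beta\langle x-Tx,y-Ty\rangle, \tag{2}
\]
where \(\varrho\in[0,1)\). Osilike and Isiogugu [4] introduced this class as an enlargement of the nonspreading mappings of Kohsaka and Takahashi [5]. Its members may be discontinuous.

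Convergence theorems for this class leave a basic question unanswered, already for a single mapping (the case \(V=I\) of (1)). How many evaluations are needed to make the residual small, and how does this number depend on \(\varrho\)?

We allow any \(\beta\ge0\), denote by \(\mathcal P(\varrho,\beta)\) the class of mappings satisfying (2) on their domain, and put
\[
\kappa=1-\varrho,\qquad K=\beta/\kappa,\qquad m=1+K .
\]
Let \(T:C\to C\) belong to this class, and let \(u\in C\) satisfy \(\operatorname{dist}(u,\operatorname{Fix}(T))\le R\). Since \(T\) is demicontractive, the Mann iteration studied in 1977 by Hicks and Kubicek [6] applies.

**Algorithm 1.** *Initialization:* \(x_1=u\).

*Iterative step:* \(x_{k+1}=(1-\kappa/2)x_k+(\kappa/2)Tx_k\).

The usual Fejér argument gives
\[
\min_{k\le N}\|x_k-Tx_k\|\le\frac{2R}{\kappa\sqrt N}. \tag{3}
\]
We know of no faster published rate for general strictly pseudononspreading mappings. In 2011, Osilike and Isiogugu [4] proved strong convergence, without a rate, for averaged forms of Halpern's iteration [7] such as the following one with \(\omega<\kappa\).

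**Algorithm 2.** *Initialization:* \(x_1=u\) and \(\omega\in(0,\kappa]\).

*Iterative step:*
\[
x_{k+1}=\frac1{k+1}u+\frac k{k+1}\bigl((1-\omega)x_k+\omega Tx_k\bigr).
\]

For nonexpansive mappings the question is settled. In 2017, Sabach and Shtern [8] obtained the order \(R/N\). Lieder [9] and Kim [10] obtained the bound \(2R/N\), and in 2022 Park and Ryu [11] showed that no deterministic method improves on it. Later work treats mildly expansive mappings [12] and higher-order information [13]. The nonexpansive analysis compares consecutive iterates. This does not work directly for \(\beta>0\), because the last term of (2) stays of the order of the squared residual even when \(x\) and \(y\) are close.

To reach the optimal constant, we introduce a method with two stages.

**Algorithm 3.** *Initialization:* given \(N\ge128m\), set
\[
\eta=(m/N)^{1/7},\quad J=\lceil\eta N\rceil,\quad n=N-J+1,\quad L=\eta^3N,\quad \alpha=\frac{\eta}{L+m}.
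\]
Run Algorithm 2 with \(\omega=\kappa\), and put \(w_0=x_n\).

*Iterative step:*
\[
w_{j+1}=\alpha w_0+(1-\alpha)\bigl((1-\eta\kappa)w_j+\eta\kappa Tw_j\bigr).
\]
Return a point of least residual among \(w_0,\dots,w_{J-1}\). The method uses \(N\) evaluations of \(T\).

Our main result, Theorem 14, concerns deterministic methods in dimension at least \(2N\). It shows that the optimal worst-case residual lies between \(R\Phi_N\) and \(12R\Phi_N\), where
\[
\Phi_N=\frac2\kappa\sqrt{\frac{m}{N(N+m-1)}} . \tag{4}
\]
Algorithm 1 attains \((1+o(1))R\Phi_N\) as \(N/m\to0\), and Algorithm 3 does so as \(N/m\to\infty\). For \(\beta=1\) and fixed \(\varrho\), the optimal residual is thus asymptotic to
\[
\frac{2\sqrt{2-\varrho}}{(1-\varrho)^{3/2}}\cdot\frac RN .
\]
The order \(1/N\) survives the loss of continuity. The exponent \(3/2\) is larger than the exponent \(1\) for strict pseudocontractions.

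Both bounds come from one observation: the mapping \(I-m\kappa(I-T)\) behaves like a nonexpansive mapping perturbed by mutually orthogonal errors, which carry up to the fraction \(1-1/m\) of its squared residual.

We borrow the potential function for Halpern's iteration from [11, 14], and the resisting oracle from Nemirovsky and Yudin [15]. Re-embedding a domain so that Kirszbraun's theorem applies is familiar from the extension of Hölder mappings [16]. For \(\beta=0\), our lower bound reduces to that of Park and Ryu [11], who also use a shift operator.

## 2. Preliminaries

This section fixes the model of computation and associates a cocoercive operator with each mapping of the class.

**Definition 4.** An *\(N\)-point method* is a deterministic rule that selects \(x_1,\dots,x_N\in H\). The point \(x_t\) may depend in any way on \(u,R,\varrho,\beta,N\) and \(Tx_1,\dots,Tx_{t-1}\). We put
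\[
E_N(\varrho,\beta)=\inf_{\text{methods}}\ \sup_T\ \min_{t\le N}\frac{\|x_t-Tx_t\|}{R},
\]
where \(T:H\to H\) ranges over the members of \(\mathcal P(\varrho,\beta)\) with \(\operatorname{dist}(u,\operatorname{Fix}(T))\le R\).

The class is invariant under conjugation by translations and dilations, so \(E_N\) does not depend on \(u\) or on \(R>0\). A method that makes \(N-1\) evaluations and returns an arbitrary point is covered by calling that point \(x_N\).

**Lemma 5** (Kirszbraun–Valentine; see [16, 17]). *A nonexpansive mapping from a subset of a Hilbert space \(X\) into a Hilbert space \(Y\) has a nonexpansive extension from \(X\) into \(Y\).*

**Lemma 6** (see [18]). *Let \(W:H\to H\) be nonexpansive with a fixed point. The sequence \(y_1=u\), \(y_{k+1}=(u+kWy_k)/(k+1)\) converges strongly to \(P_{\operatorname{Fix}(W)}u\).*

From now on we write
\[
g=\kappa(I-T),\qquad S=I-mg .
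\]

**Lemma 7.** *Inequality (2) is equivalent to each of the inequalities*
\[
2\langle x-y,gx-gy\rangle\ge\|gx-gy\|^2-2K\langle gx,gy\rangle, \tag{5}
\]
\[
\|Sx-Sy\|^2\le\|x-y\|^2+mK\bigl(\|gx\|^2+\|gy\|^2\bigr). \tag{6}
\]
*Moreover, Algorithm 1 satisfies (3).*

*Proof.* Expanding the left side of (2) and multiplying by \(\kappa\) gives (5). The left side of (6) minus its right side equals
\[
m\bigl(-2\langle x-y,gx-gy\rangle+\|gx-gy\|^2-2K\langle gx,gy\rangle\bigr),
\]
so (5) and (6) are equivalent.

For \(p\in\operatorname{Fix}(T)\), (5) gives \(2\langle x-p,gx\rangle\ge\|gx\|^2\). Hence
\[
\|x-\tfrac12gx-p\|^2\le\|x-p\|^2-\tfrac14\|gx\|^2, \tag{7}
\]
and summation gives (3). \(\square\)

**Lemma 8.** *Let \(T:C\to C\) belong to \(\mathcal P(\varrho,\beta)\). There is an operator \(B:H\to H\) with the following properties.*

(i) *For all \(y,y'\in H\), \(\;2\langle y-y',By-By'\rangle\ge m\|By-By'\|^2\).*

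(ii) *\(\operatorname{Fix}(T)=C\cap B^{-1}(0)\).*

(iii) *Let \(x\in C\), \(y\in H\) and \(h\in(0,1]\). Put \(b=By\) and \(z=y-(m-h)b\). Then*
\[
\|x-z-h(gx-b)\|^2\le\|x-z\|^2-h(1-h)\|gx\|^2+h(m-h)\|b\|^2. \tag{8}
\]

*Proof.* Let \((\delta_x)_{x\in C}\) be the standard basis of \(\ell^2(C)\). By (6), the assignment
\[
\bigl(x,\sqrt{mK}\,\|gx\|\,\delta_x\bigr)\longmapsto Sx
\]
is nonexpansive on a subset of \(H\oplus\ell^2(C)\). Let \(W\) be an extension given by Lemma 5, and put \(By=(y-W(y,0))/m\). Property (i) expresses the nonexpansiveness of \(I-mB\).

We also have \(\|Sx-W(y,0)\|^2\le\|x-y\|^2+mK\|gx\|^2\). With \(d=gx-By\), this reads
\[
2\langle x-y,d\rangle\ge m\|d\|^2-K\|gx\|^2. \tag{9}
\]
Taking \(y=x\) gives \(m\|gx-Bx\|^2\le K\|gx\|^2\). Since \(K<m\), property (ii) follows.

Finally, (9) yields
\[
\|x-z-hd\|^2-\|x-z\|^2\le h\Bigl(K\|gx\|^2-(m-h)\bigl(\|d\|^2+2\langle b,d\rangle\bigr)\Bigr).
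\]
Because \(\|d\|^2+2\langle b,d\rangle=\|gx\|^2-\|b\|^2\), this is (8). \(\square\)

By (i) and (ii), \(\operatorname{Fix}(T)\) is closed and convex. The operator \(B\) is used only in proofs; the algorithms never evaluate it.

## 3. Main Results

We begin with the upper bounds. Up to the end of Theorem 11, \(T:C\to C\) belongs to \(\mathcal P(\varrho,\beta)\), \(u\in C\), \(\operatorname{dist}(u,\operatorname{Fix}(T))\le R\), and \(B\) is given by Lemma 8. The first step compares Algorithm 2 with the same iteration for \(B\).

**Lemma 9.** *Let \(\{x_k\}\) be generated by Algorithm 2, and put \(h=\omega/\kappa\) and \(M=m/h-1\). Define*
\[
y_1=u,\qquad c_k=hBy_k,\qquad y_{k+1}=\frac{u+k(y_k-c_k)}{k+1}.
\]
*Then, for every \(n\ge1\),*
\[
\|c_n\|\le\frac{2R}{n+M},\qquad \|x_n-y_n\|\le6R\sqrt{M/n}, \tag{10}
\]
\[
h(1-h)\sum_{k=1}^nk^2\|gx_k\|^2\le25MnR^2. \tag{11}
\]

*Proof.* Translate so that \(u=0\), and take \(p\in\operatorname{Fix}(T)\) with \(\|p\|\le R\). The proof has two steps.

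*Step 1: the comparison sequence.* Put \(\Psi_k=k(k-1)\|c_k\|^2+2k\langle y_k,c_k\rangle\), so that \(\Psi_1=0\). We have
\[
y_{k+1}-y_k=-\frac{y_{k+1}}k-c_k=-\frac{y_k+kc_k}{k+1}.
\]
Pair the first expression with \(c_{k+1}\) and the second with \(c_k\). Together with Lemma 8(i), this gives
\[
\begin{aligned}
\Psi_k-\Psi_{k+1}&=k(k+1)\bigl(2\langle y_{k+1}-y_k,c_{k+1}-c_k\rangle-\|c_{k+1}-c_k\|^2\bigr)\\
&\ge Mk(k+1)\|c_{k+1}-c_k\|^2 .
\end{aligned}
\]
Since \(Bp=0\), Lemma 8(i) also gives \(2\langle y_n-p,c_n\rangle\ge(M+1)\|c_n\|^2\). Therefore
\[
0\ge\Psi_n\ge n(n+M)\|c_n\|^2-2nR\|c_n\|\ge-R^2 .
\]
This proves the first part of (10), and also
\[
M\sum_{k<n}k^2\|c_{k+1}-c_k\|^2\le R^2. \tag{12}
\]

Put \(c_0=0\) and \(d_k=M\|kc_k-(k-1)c_{k-1}\|\). Using \(M/(k+M)\le\frac12\sqrt{M/k}\), (12) and the Cauchy–Schwarz inequality, we obtain
\[
\sum_{k\le n}d_k\le M\sum_{k\le n}\|c_k\|+M\sum_{k<n}k\|c_{k+1}-c_k\|\le3R\sqrt{Mn}. \tag{13}
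\]

*Step 2: the error.* Define
\[
Z_k=k(x_k-y_k+Mc_k),\qquad Z_k'=Z_k-k(h\,gx_k-c_k),\qquad Z_0'=0 .
\]
The two recursions show that \(Z_k'=(k+1)(x_{k+1}-y_{k+1})+Mkc_k\). Hence \(\|Z_k-Z_{k-1}'\|=d_k\). Inequality (8) for \(x_k\) and \(y_k\), multiplied by \(k^2\), gives
\[
\|Z_k'\|^2+h(1-h)k^2\|gx_k\|^2\le\|Z_k\|^2+Mk^2\|c_k\|^2\le\|Z_k\|^2+4MR^2 .
\]
Define \(a_k\ge0\) by
\[
a_k^2=\|Z_k'\|^2+h(1-h)\sum_{j\le k}j^2\|gx_j\|^2 .
\]
Then \(a_0=0\) and \(a_k^2\le(a_{k-1}+d_k)^2+4MR^2\). Induction and (13) give
\[
a_n\le2R\sqrt{Mn}+\sum_{k\le n}d_k\le5R\sqrt{Mn},
\]
which proves (11).

The same estimates give \(\|Z_n\|\le a_{n-1}+d_n\le5R\sqrt{Mn}\). Since \(M\|c_n\|\le R\sqrt{M/n}\), the second part of (10) follows. \(\square\)

**Theorem 10.** *For \(0<\omega\le\kappa\), Algorithm 2 converges strongly to \(P_{\operatorname{Fix}(T)}u\). For \(0<\omega<\kappa\) and every \(N\ge1\),*
\[
\min_{k\le N}\|x_k-Tx_k\|\le\frac{R}{\omega N}\sqrt{\frac{75(\kappa+\beta-\omega)}{\kappa-\omega}} . \tag{14}
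\]
*For \(\omega=2\kappa/3\), the right side is at most \(22.5\sqrt m\,R/(\kappa N)\).*

*Proof.* The mapping \(I-hB\) is nonexpansive, so Lemma 6 gives \(y_n\to p^*=P_{B^{-1}(0)}u\). By (10), \(x_n\to p^*\), and hence \(p^*\in C\). Lemma 8(ii) now shows that \(p^*=P_{\operatorname{Fix}(T)}u\).

For (14), use (11) together with
\[
\sum_{k\le N}k^2\ge\frac{N^3}{3},\qquad M=\frac{\kappa+\beta-\omega}{\omega},\qquad \kappa^2h(1-h)=\omega(\kappa-\omega).
\]
The last assertion follows from \(\kappa+\beta-\omega\le\kappa m\). \(\square\)

The bound (14) has the right order, but its constant is too large. Algorithm 3 therefore takes the largest admissible step first and finishes with short steps around a new anchor.

**Theorem 11.** *For \(N\ge128m\), the output \(\widehat x_N\) of Algorithm 3 satisfies*
\[
\|\widehat x_N-T\widehat x_N\|\le\psi(\eta)\,\frac{2\sqrt m\,R}{\kappa N},\qquad
\psi(\eta)=\sqrt{\frac{(1+9\eta)(1+480\eta)}{(1-\eta)^3}} . \tag{15}
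\]
*Moreover, \(\widehat x_N\to P_{\operatorname{Fix}(T)}u\) strongly as \(N\to\infty\).*

*Proof.* We have \(\eta\le1/2\), \((1-\eta)N\le n\le N\), and \(L=m\eta^{-4}\ge m\). Lemma 9 with \(h=1\) provides a point \(y_n\) such that
\[
\|By_n\|\le2R/n,\qquad\|w_0-y_n\|\le6R\sqrt{K/n}.
\]

Let \(y\) solve \(y+LBy=w_0\). It exists as the fixed point of the contraction
\[
y\longmapsto\frac{mw_0+L(I-mB)y}{m+L}.
\]
Put \(b=By\) and \(v=(w_0-y_n)/L\). Then \(y-y_n=L(v-b)\), so the monotonicity of \(B\) gives \(\langle v-b,b-By_n\rangle\ge0\). Hence
\[
\|b\|^2\le\langle b,v+By_n\rangle-\langle v,By_n\rangle\le\tfrac12\bigl(\|b\|^2+\|v\|^2+\|By_n\|^2\bigr).
\]
Consequently
\[
\|b\|^2\le\frac{4R^2}{n^2}\Bigl(1+\frac{9Kn}{L^2}\Bigr)\le\frac{4R^2}{n^2}(1+9\eta). \tag{16}
\]

Now put \(\ell=L+m-\eta\) and \(z=y-(m-\eta)b=w_0-\ell b\). Since \(\alpha\ell=(1-\alpha)\eta\), the iterative step can be written as
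\[
w_{j+1}-z=(1-\alpha)\bigl(w_j-z-\eta(gw_j-b)\bigr).
\]
Set
\[
\theta=(1-\alpha)^2=\frac{\ell^2}{(L+m)^2},\qquad \Delta=(1-\eta)\|g\widehat x_N\|^2-(m-\eta)\|b\|^2 .
\]
By (8) with \(h=\eta\) and the choice of \(\widehat x_N\),
\[
\|w_{j+1}-z\|^2\le\theta\bigl(\|w_j-z\|^2-\eta\Delta\bigr),\qquad0\le j<J. \tag{17}
\]
Divide by \(\theta^{j+1}\) and sum to get
\[
\eta\Delta\,\frac{\theta^{-J}-1}{\theta^{-1}-1}\le\ell^2\|b\|^2 .
\]
The two factors involving \(\theta\) satisfy
\[
\ell^2(\theta^{-1}-1)=(L+m)^2-\ell^2\le2\eta(L+m)\le4m\eta^{-3},
\]
\[
\theta^{-J}-1\ge e^{2\alpha J}-1\ge e^{1/\eta}-1\ge\eta^{-5}/120 .
\]
Thus \(\Delta\le480m\eta\|b\|^2\), and so
\[
(1-\eta)\|g\widehat x_N\|^2\le m(1+480\eta)\|b\|^2 .
\]
Together with (16) and \(n\ge(1-\eta)N\), this proves (15).

Finally, \(\Delta\ge-m\|b\|^2\), so (17) gives \(\|w_j-z\|^2\le(\ell^2+J\eta m)\|b\|^2\) for \(j\le J\). Since \(\ell=o(N)\), this bound tends to zero by (16). Hence \(\|\widehat x_N-w_0\|\to0\), while \(w_0=x_n\to P_{\operatorname{Fix}(T)}u\) by Theorem 10. \(\square\)

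We turn to the lower bound, which is first built in an auxiliary Hilbert space. Let this space have the orthonormal basis \(\{e_{i,j}:0\le i\le N,\ j\ge0\}\), and let \(\Lambda\) be the linear isometry \(\Lambda e_{i,j}=e_{i,j+1}\). The vectors \(e_i:=e_{i,0}\) are orthonormal and orthogonal to the range of \(\Lambda\).

Start with \(X_0=\{0\}\). For \(t=1,\dots,N\), given an arbitrary \(\xi_t\in X_{t-1}\), define
\[
f_t=\xi_t-\Lambda\xi_t-e_0,\qquad s_t=K\|f_t\|^2,\qquad r_t=f_t-\sqrt{s_t}\,e_t,\qquad X_t=X_{t-1}+\mathbb Rr_t .
\]
By induction, \(X_{t-1}\) and \(f_t\) involve only the basis vectors \(e_{i,j}\) with \(i<t\). They are therefore orthogonal to \(e_t\), and
\[
\|r_t\|^2=m\|f_t\|^2,\qquad s_t=\frac Km\|r_t\|^2, \tag{18}
\]
\[
\xi_t-r_t=\Lambda\xi_t+e_0+\sqrt{s_t}\,e_t. \tag{19}
\]

**Lemma 12.** *For every choice of the \(\xi_t\), there are vectors \(\pi_t\in X_t\) such that*
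\[
\langle r_i,\pi_t\rangle=-1\quad(1\le i\le t),\qquad\|\pi_t\|^2\le\frac tm .
\]
*Furthermore, \(\|f_t\|^2\ge m/(m+t-1)\) for \(1\le t\le N\).*

*Proof.* Put \(\pi_0=0\), and suppose that \(\pi_{t-1}\) has been found. Write
\[
f_t=\sum_{i<t}\gamma_ir_i+f^\perp,\qquad f^\perp\perp X_{t-1},
\]
and put
\[
\tau=1-\sum_{i<t}\gamma_i=1+\langle f_t,\pi_{t-1}\rangle,\qquad\zeta=\xi_t-\sum_{i<t}\gamma_i\xi_i\in X_{t-1}.
\]
By (19),
\[
\zeta-f^\perp=\Lambda\zeta+\tau e_0-\sum_{i<t}\gamma_i\sqrt{s_i}\,e_i .
\]
Both sides are orthogonal sums, and \(\|\Lambda\zeta\|=\|\zeta\|\). Taking squared norms gives
\[
\|f^\perp\|^2=\tau^2+\sum_{i<t}\gamma_i^2s_i\ge\tau^2. \tag{20}
\]
It follows that
\[
1=\tau-\langle f_t-f^\perp,\pi_{t-1}\rangle\le\|f^\perp\|+\|f_t-f^\perp\|\,\|\pi_{t-1}\|\le\|f_t\|\sqrt{1+\|\pi_{t-1}\|^2}.
\]
This is the bound on \(\|f_t\|\).

The component of \(r_t\) orthogonal to \(X_{t-1}\) is \(r^\perp=f^\perp-\sqrt{s_t}\,e_t\). By (20),
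\[
\|r^\perp\|^2=\|f^\perp\|^2+K\|f_t\|^2\ge m\tau^2 .
\]
Put \(\pi_t=\pi_{t-1}-\tau r^\perp/\|r^\perp\|^2\), with \(\pi_t=\pi_{t-1}\) if \(\tau=0\). The inner products with the earlier \(r_i\) are unchanged, and \(\langle r_t,\pi_t\rangle=(\tau-1)-\tau=-1\). Finally, \(\|\pi_t\|^2\le\|\pi_{t-1}\|^2+1/m\). \(\square\)

**Theorem 13.** *Let \(\dim H\ge2N\), \(u\in H\) and \(R>0\). For every \(N\)-point method there is a Lipschitz continuous mapping \(T:H\to H\) in \(\mathcal P(\varrho,\beta)\), with \(\operatorname{dist}(u,\operatorname{Fix}(T))\le R\), such that*
\[
\|x_t-Tx_t\|\ge R\,\Phi_N\qquad(1\le t\le N).
\]

*Proof.* We may assume that \(u=0\) and \(R^2=N/(4m)\). We may also assume that the method never repeats a point: a repeated point receives its earlier answer, and the construction below then has fewer steps. The proof has three steps.

*Step 1: the answers.* We build a linear isometry \(Q:X_N\to H\) while the method runs. Suppose that \(Q\) is defined on \(X_{t-1}\) and that the method selects \(x_t\). Let \(\xi_t\in X_{t-1}\) be determined by \(Q\xi_t=P_{QX_{t-1}}x_t\), and form \(r_t\) and \(X_t\) as above.

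If \(X_t\ne X_{t-1}\), extend \(Q\) by sending a unit vector of \(X_t\ominus X_{t-1}\) to a unit vector orthogonal to \(QX_{t-1}\) and to \(x_1,\dots,x_t\). This is possible because \(\dim H\ge2t\). Give the answer
\[
Tx_t=x_t-\frac{Qr_t}{m\kappa}.
\]
By (18) and Lemma 12,
\[
\|x_t-Tx_t\|=\frac{\|f_t\|}{\kappa\sqrt m}\ge\frac1{\kappa\sqrt{N+m-1}}=R\,\Phi_N. \tag{21}
\]

*Step 2: the fixed point.* Put \(p=Q\pi_N/2\) and \(v_t=x_t-Qr_t\). Then \(\|p\|\le R\). By (19) and Lemma 12, for \(i\ne t\),
\[
\|(\xi_t-r_t)-(\xi_i-r_i)\|^2=\|\xi_t-\xi_i\|^2+s_t+s_i,
\]
\[
\|\xi_t-r_t-\tfrac12\pi_N\|^2-\|\xi_t-\tfrac12\pi_N\|^2=1+s_t+\langle r_t,\pi_N\rangle=s_t .
\]
By construction, each \(x_t-Q\xi_t\) is orthogonal to \(QX_N\). Hence these identities pass to \(H\):
\[
\|v_t-v_i\|^2=\|x_t-x_i\|^2+s_t+s_i,\qquad\|v_t-p\|^2=\|x_t-p\|^2+s_t. \tag{22}
\]
Since \(s_t<\|r_t\|^2\), the second identity shows that \(p\ne x_t\).

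*Step 3: the extension.* Let \(\delta_1,\dots,\delta_N\) be the standard basis of \(\mathbb R^N\). By (22) and Lemma 5, there is a nonexpansive mapping \(W:H\oplus\mathbb R^N\to H\) with
\[
W(x_t,\sqrt{s_t}\,\delta_t)=v_t,\qquad W(p,0)=p .
\]
Choose \(a>0\) such that \(2a\le\|r_t\|-\sqrt{s_t}\) for all \(t\), and such that the closed balls of radius \(a\) about the \(x_t\) are disjoint and miss \(p\). Define
\[
\chi_t(x)=\Bigl(1-\frac{\|x-x_t\|}a\Bigr)_+,\qquad\sigma(x)=\sum_t\chi_t(x)\sqrt{s_t}\,\delta_t,\qquad Sx=W(x,\sigma(x)).
\]
Then \(S\) is Lipschitz continuous, \(Sx_t=v_t\), and \(Sp=p\). In the ball about \(x_t\),
\[
\|x-Sx\|\ge\|r_t\|-(1-\chi_t(x))(2a+\sqrt{s_t})\ge\chi_t(x)\|r_t\| .
\]
Outside the balls, \(\sigma\) vanishes. By (18), we conclude that \(\|\sigma(x)\|^2\le(K/m)\|x-Sx\|^2\) for every \(x\). The coordinates of \(\sigma\) are nonnegative, so
\[
\|Sx-Sy\|^2\le\|x-y\|^2+\|\sigma(x)\|^2+\|\sigma(y)\|^2 .
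\]
Thus (6) holds with \(g=(I-S)/m\). By Lemma 7, \(T=I-g/\kappa\) belongs to \(\mathcal P(\varrho,\beta)\). It fixes \(p\) and agrees with every answer given in Step 1. \(\square\)

The upper and lower bounds now combine into the main theorem.

**Theorem 14.** *Let \(\varrho\in[0,1)\), \(\beta\ge0\), \(N\ge1\) and \(\dim H\ge2N\). Then*
\[
\Phi_N\le E_N(\varrho,\beta)\le\min\bigl\{12,\sqrt{1+N/m}\bigr\}\,\Phi_N. \tag{23}
\]
*If \(N\ge128m\), then also*
\[
E_N(\varrho,\beta)\le\sqrt{1+m/N}\;\psi\bigl((m/N)^{1/7}\bigr)\,\Phi_N. \tag{24}
\]
*In infinite dimension, therefore, \(E_N/\Phi_N\to1\) as \(N/m\to0\) and as \(N/m\to\infty\), uniformly in \(\varrho\) and \(\beta\). In particular, for \(\varrho\)-strictly pseudononspreading mappings,*
\[
\lim_{N\to\infty}N\,E_N(\varrho,1)=\frac{2\sqrt{2-\varrho}}{(1-\varrho)^{3/2}} .
\]

*Proof.* The lower bound is Theorem 13. Dividing (3) by \(R\Phi_N\) gives \(E_N/\Phi_N\le\sqrt{1+N/m}\), which is less than \(12\) for \(N\le100m\). For \(N>100m\), Theorem 10 gives
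\[
E_N/\Phi_N\le11.25\sqrt{1+m/N}<12 .
\]
Inequality (24) follows from Theorem 11, and \(\psi(\eta)\to1\) as \(\eta\to0\). For \(\beta=1\) we have \(m=(2-\varrho)/(1-\varrho)\), which gives the limit. \(\square\)

The theorem does not give the exact value of \(E_N\) when \(\beta>0\) and \(N\) is comparable to \(m\). It makes no assertion about randomized methods.

## 4. Applications to Other Nonlinear Operators and to the Split Problem

Several familiar classes are instances or limits of (2). In this section \(H\) and \(H_1\) are infinite-dimensional.

**Definition 15.** A mapping \(T\) is called

1. *\(\lambda\)-hybrid* [19] if \(\|Tx-Ty\|^2\le\|x-y\|^2+2(1-\lambda)\langle x-Tx,y-Ty\rangle\) for all \(x,y\);
2. *\(\varrho\)-demicontractive* [6] if it has a fixed point and \(\|Tx-p\|^2\le\|x-p\|^2+\varrho\|x-Tx\|^2\) for all \(x\) and all \(p\in\operatorname{Fix}(T)\).

**Remark 16.** For \(\lambda\le1\), the \(\lambda\)-hybrid mappings form the class \(\mathcal P(0,1-\lambda)\). The values \(\lambda=1,\frac12,0\) give the nonexpansive, hybrid [20] and nonspreading [5, 21] mappings, respectively. The class \(\mathcal P(\varrho,0)\) consists of the \(\varrho\)-strict pseudocontractions.

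**Corollary 17.** *For \(\lambda\le1\), the optimal worst-case residual of \(N\)-point methods for \(\lambda\)-hybrid mappings is*
\[
(1+o(1))\,2\sqrt{2-\lambda}\;\frac RN\qquad(N\to\infty).
\]
*The constant is \(\sqrt6\) for hybrid mappings and \(2\sqrt2\) for nonspreading mappings.*

*Proof.* Apply Theorem 14 with \(\kappa=1\) and \(m=2-\lambda\). \(\square\)

**Corollary 18.** *Let \(0<\varepsilon\le R/(1-\varrho)\). Up to absolute constant factors, the least \(N\) for which an \(N\)-point method guarantees residual at most \(\varepsilon\) for \(\varrho\)-strictly pseudononspreading mappings is*
\[
\min\Bigl\{\frac{R^2}{(1-\varrho)^2\varepsilon^2},\ \frac{R}{(1-\varrho)^{3/2}\varepsilon}\Bigr\}.
\]

*Proof.* For \(\beta=1\), the number \(\Phi_N\) is within absolute constant factors of \(\min\{\kappa^{-1}N^{-1/2},\kappa^{-3/2}N^{-1}\}\). Now use (23). \(\square\)

**Remark 19.** Formula (4) is exact at both ends of the range of \(\beta\).

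(i) For \(\beta=0\) and \(h=1\), Lemma 9 gives \(x_n=y_n\), and \(B=g\). Hence \(E_N(\varrho,0)=2/(\kappa N)\), in agreement with [9–11].

(ii) Every member of \(\mathcal P(\varrho,\beta)\) with a fixed point is \(\varrho\)-demicontractive, and \(\Phi_N\to2/(\kappa\sqrt N)\) as \(\beta\to\infty\). Since (3) uses only demicontractivity, it is optimal for that class. Thus the rate in Theorem 10 cannot be derived from demicontractivity alone.

Finally, we return to problem (1), with \(A\ne0\), \(U\in\mathcal P(\varrho_1,1)\), \(V\in\mathcal P(\varrho_2,1)\) and \(\operatorname{dist}(u,\Gamma)\le R\). An \(N\)-point method now knows \(A\) and receives \(Ux_t\) and \(VAx_t\). We measure accuracy by
\[
\operatorname{Res}(x)=\max\Bigl\{(1-\varrho_1)\|x-Ux\|,\ \frac{1-\varrho_2}{\|A\|}\|Ax-VAx\|\Bigr\}.
\]
The construction of Section 3 determines the dependence on \(\varrho_1,\varrho_2\) for this measure. It also shows that the order \(1/N\) does not extend to two mappings.

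**Corollary 20.** *For all \(\varrho_1,\varrho_2\in[0,1)\) and \(N\ge1\), the optimal worst-case value of \(\min_{t\le N}\operatorname{Res}(x_t)\) over deterministic methods lies between \(R/(3\sqrt N)\) and \(2R/\sqrt N\). The lower bound already holds with \(H_2=\mathbb R\).*

*Proof.* Put \(g_1=(1-\varrho_1)(I-U)\) and \(g_2=(1-\varrho_2)(I-V)\). According to which term of \(\operatorname{Res}(x)\) is larger, move from \(x\) to
\[
x-\tfrac12g_1x\qquad\text{or}\qquad x-\frac{A^*g_2(Ax)}{2\|A\|^2}.
\]
As in (7), the squared distance to each point of \(\Gamma\) decreases by at least \(\operatorname{Res}(x)^2/4\). Summation gives the upper bound.

For the lower bound, let \(m=1+1/(1-\varrho_1)\). Fix a unit vector \(e\in H_1\) and put \(Ax=\langle x,e\rangle\).

*Case 1: \(N<m\).* Take \(V=I\). Theorem 13 gives a mapping \(U\) with \(\operatorname{Res}(x_t)\ge R\sqrt{2/N}\) for all \(t\).

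*Case 2: \(N\ge m\).* Normalize so that \(u=0\) and \(R^2=(1+N/m)/4\). Define \(V\) by \(g_2(y)=(y-\frac12)_+\). This function is nonnegative and firmly nonexpansive, so it satisfies (5).

Add an index \(t=0\) to the auxiliary construction, with
\[
\xi_0=0,\quad s_0=0,\quad r_0=-e_0,\quad X_0=\mathbb Re_0,\quad\pi_0=e_0,\quad Qe_0=e .
\]
Identity (19) holds for \(t=0\), so the induction in Lemma 12 is unchanged. It gives \(f_t\ne0\), \(\|\pi_N\|^2\le1+N/m\), and \(\langle r_i,\pi_N\rangle=-1\) for \(0\le i\le N\).

The proof of Theorem 13 then produces \(U\in\mathcal P(\varrho_1,1)\) with a fixed point \(p\) such that \(\|p\|\le R\) and \(Ap=\frac12\). Thus \(p\in\Gamma\). Moreover,
\[
\sqrt m\,\|g_1x_t\|=\|f_t\|\ge-\langle f_t,e_0\rangle=1-Ax_t,\qquad g_2(Ax_t)\ge Ax_t-\tfrac12 .
\]
Adding these inequalities gives \((1+\sqrt m)\operatorname{Res}(x_t)\ge\frac12\). Therefore
\[
\operatorname{Res}(x_t)\ge\frac{R}{(1+\sqrt m)\sqrt{1+N/m}}\ge\frac{R}{2\sqrt{m+N}}\ge\frac R{3\sqrt N}.\qquad\square
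\]
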